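# Swaps, deletions, and a phase transition for edit-based voting rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dodgson's rule elects the candidate that needs the fewest swaps to become a Condorcet winner, and Young's rule elects the one that needs the fewest voter deletions. We ask who wins when both edits are allowed and a deletion costs as much as $\lambda$ swaps. We answer this for uniformly random elections with $m\to\infty$ candidates and $n\ge(\ln m)^K$ voters, where $K$ is a sufficiently large absolute constant. There is a critical price, of order $1+m/\sqrt{n\ln m}$. When $\lambda$ is of larger order, the mixed rule, Dodgson's rule, and the Borda count have the same winner with probability tending to one. When $\lambda$ is of smaller order, the same is true of the mixed rule, Young's rule, and maximin. At the critical order we give the limiting probabilities of agreement in terms of a Poisson process. The probability that Dodgson's and Young's rules elect the same candidate tends to an explicit constant, about $0.45$.

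## 1 Introduction

A Condorcet winner is a candidate that no rival defeats in a majority vote. When an election has none, a natural remedy is to elect the candidate that can be made one most cheaply by editing the ballots. Dodgson's rule counts swaps of adjacent candidates, and Young's rule counts deleted voters. Covey and Homan [CH08] put the two rules in one framework and proposed a greedy version of each. They also observed that the framework allows different edits to be combined.

Combining them requires an exchange rate. Let a swap cost $1$ and a deletion cost $\lambda$, and consider these five ballots.

$$
\begin{gathered}
b>_1a>_1d>_1c\\
a>_2d>_2b>_2c\\
d>_3b>_3a>_3c\\
a>_4c>_4b>_4d\\
c>_5d>_5b>_5a
\end{gathered}
$$

Candidate $c$ trails $a$ by three votes, and trails $b$ and $d$ by one each. Erasing these deficits takes four swaps, or three deletions. It can also be done by deleting voter 1 and making one swap on ballot 4. So the score of $c$ is $\min\{4,\lambda+1,3\lambda\}$.

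In this paper we ask how the winner depends on $\lambda$. All our results concern independent, uniformly random ballots, with $m\to\infty$ candidates and $n\ge(\ln m)^K$ voters for a large absolute constant $K$. There is no upper bound on $n$.

Theorem 8 shows that the dependence is confined to a single scale, $\lambda\asymp1+m/\sqrt{n\ln m}$. Below that scale the mixed rule elects the maximin winner with high probability, as Young's rule does. Above it the mixed rule elects the Borda winner, as Dodgson's rule does. The theorem also describes the transition itself, and shows that the probability that the two extremes agree tends to

$$
\int_0^\infty\frac{t^{\sqrt2}e^{-t}}{\int_0^\infty\max(t,r)^{\sqrt2}e^{-r}\,dr}\,dt\approx0.45. \tag{1}
$$

The reason is roughly this. A well-chosen deletion helps against almost every rival, so deletions are used until the rivals still ahead are few enough to be handled by swaps. If only a handful are left at that point, the score reflects the luck of those few contests. If many are left, their luck averages out and only the candidate's mean position matters.

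Theorem 9 carries the comparison over to Covey and Homan's greedy rules. Their deletion rule, with a natural tie-breaking convention, elects the Young winner with high probability. Their swap rule elects the Dodgson winner with high probability when $n\ge m^{4/3}$.

### Related work

Finding Dodgson and Young winners is complete for parallel access to NP [HHR97, RSV03]. Caragiannis et al. [C+12] study worst-case approximation. Our lower bound in Theorem 3 uses duality for the linear relaxation of the Dodgson score that they also use.

The closest earlier results concern random elections with far more voters than candidates. Homan and Hemaspaandra [HH09] give a greedy algorithm that finds the Dodgson winners except with probability $2(m^2-m)e^{-n/8m^2}$. Xia and Zheng [XZ22] extend this to a semi-random model. For fixed $m$, McCabe-Dansted, Pritchard, and Slinko [MPS08] show that Dodgson's rule asymptotically agrees with minimizing the total deficit, and differs from maximin. These analyses rely on there being enough ballots that no swap is wasted. We also cover elections in which almost every swap passes a rival that is no longer ahead.

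Covey and Homan ask how often their greedy rules reproduce the Dodgson and Young rankings. Theorem 9 addresses first place only. We know of no earlier analysis of the winners of the mixed rule.

Conditioning on one candidate's positions, which makes its rivals independent, is a standard device in work on the probability of a Condorcet winner (see, e.g., [Pit25]). The probabilistic tools in Section 2.3 are classical.

## 2 Definitions

### 2.1 Elections

Each of $n$ voters ranks $m$ candidates. Put $M=m-1$ and $x_+=\max(x,0)$. For distinct candidates $c$ and $d$, let

$$\Delta_{cd}=\#\{\text{voters ranking $d$ above $c$}\}-n/2.$$

The *deficit* of $c$ against $d$ is $2(\Delta_{cd})_+$. As in [CH08], $c$ is a *Condorcet winner* if all its deficits are zero. (Theorem 8 and its proof also hold if strict majorities are required.) A *maximin winner* minimizes $\max_d\Delta_{cd}$, and a *Borda winner* minimizes $\sum_d\Delta_{cd}$.

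### 2.2 Edit-based scoring rules

A *swap* exchanges two adjacent candidates on one ballot, and a *deletion* removes one ballot. For $\lambda\in(0,\infty]$, let $\mathrm{score}_\lambda(c)$ be the least cost of making $c$ a Condorcet winner when swaps cost $1$ and deletions cost $\lambda$. We take $\infty\cdot0=0$. The *mixed rule* elects the candidates of least score. Dodgson's rule is the case $\lambda=\infty$. The *Young score* is the least number of deletions that suffices when swaps are forbidden, and Young's rule minimizes it.

A *lift* of length $t$ moves $c$ up $t$ places on one ballot. It costs $t$ swaps and *passes* $t$ rivals.

### 2.3 The random model

Let the *positions* $U_{ic}$ be independent and uniform on $[0,1]$. Voter $i$ ranks the candidates in increasing order of position, so $0$ is the top. Put

$$\beta_c=\sum_i(U_{ic}-\tfrac12),\qquad Y_{cd}=\Delta_{cd}-\beta_c=\sum_i\big(\mathbf 1[U_{id}<U_{ic}]-U_{ic}\big).$$

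Given the positions of $c$, the variables $Y_{cd}$, $d\ne c$, are independent, identically distributed, and centered.

Throughout, $m\to\infty$, $L=\ln m$, and $n\ge L^K$. Exponents in $L^{O(1)}$ never depend on $K$, and $K$ is large enough that every such factor is $o(n^{0.01})$. "With high probability" (w.h.p.) means with probability tending to one.

Let $\bar\Phi$ be the standard normal tail, and define $a\sim\sqrt{2L}$ by $m\bar\Phi(a)=1$. We use the following quantities.

| Quantity | Role |
|---|---|
| $s=\sqrt{n/6}$ | standard deviation of $Y_{cd}$ |
| $H(y)=m\bar\Phi(y/s)$ | typical number of rivals with $Y_{cd}>y$ |
| $\sigma=s/a$ | scale of the gaps between leading candidates |
| $\delta=\sigma L^{-8}$ | a negligible error |
| $R=10\sqrt{nL}$ | a bound on all $\lvert\Delta_{cd}\rvert$, with $R\asymp L\sigma$ |
| $h=n/m$ | mean number of ballots with $d$ directly above $c$ |
| $\lambda^*=1+\sigma/h$ | the critical price, with $\lambda^*\asymp1+m/\sqrt{nL}$ |

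Let $\tau=200LR/n$. Voter $i$ is *low* (for $c$) if $U_{ic}>1-\tau$. Finally, let

$$g(r)=\sum_{j\ge0}(r-jh)_+.$$

This function is convex, vanishes for $r\le0$, and satisfies $\max(r,r^2/2h)\le g(r)\le r+r^2/2h$ for $r\ge0$. In particular $g(\sigma)\asymp\sigma\lambda^*$.

We use four standard tools.

* **Bernstein's inequality.** A sum of independent centered variables, bounded in absolute value by $B$ and of total variance $v^2$, exceeds $t$ with probability at most $\exp(-t^2/(2v^2+2Bt/3))$. Hence a sum of independent variables in $[0,B]$ with mean $\mu$ is $\mu\pm O(\sqrt{\mu BL}+BL)$, except with probability $m^{-20}$. We call this *concentration*, and leave implicit the union bounds, each over fewer than $m^{15}$ events.
* **Cramér's theorem** [Pet75, Ch. VIII]. For a centered sum as above with $B=1$, the probability of exceeding $zv$ is $\bar\Phi(z)(1+O((1+|z|^3)/v))$ when $|z|\le v^{1/3}$.
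* **Hoeffding's comparison** [Hoe63]. A convex function of a sample sum has no greater mean without replacement than with replacement. So concentration also holds without replacement.
* **Maxima of walks** [Spi56, Asm03]. For exchangeable steps with partial sums $S_t$, Kac's identity is $\mathbb E\max_{0\le t\le M}S_t=\sum_{t=1}^M\mathbb E(S_t)_+/t$. For i.i.d. steps with mean $-\eta<0$ and variance $v^2$, Kingman's bound is $\mathbb E\sup_tS_t\le v^2/2\eta$. For independent unit-rate Poisson processes $N_d$, weights $w_d\ge0$, and $\gamma>\sum w_d$, the Pollaczek–Khinchine formula is
$$\mathbb E\sup_{t\ge0}\Big(\sum_dw_dN_d(t)-\gamma t\Big)=\frac{\sum w_d^2}{2(\gamma-\sum w_d)}.\tag{2}$$

Call a vector $(y_d)_{d\ne c}$ *regular* if its entries are at most $R$ and

$$\#\{d:y_d>t\}=(1\pm L^{-6})H(t)\pm L^{10}\qquad\text{for all }t\in[0,R].$$

**Proposition 1.** *W.h.p., for every $c$, we have $|\beta_c|\le R/2$ and $\max_d|Y_{cd}|\le R/2$, and every vector within $2\delta$ of $(Y_{cd})_d$ in each coordinate is regular.*

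*Proof.* The two bounds follow from Bernstein's inequality. The conditional variance of $Y_{cd}$ is $\sum_iU_{ic}(1-U_{ic})$, which is $s^2+O(\sqrt{nL})$ by concentration. Given such positions of $c$, Cramér's theorem yields

$$\Pr(Y_{cd}>t)=\bar\Phi(t/s)\big(1\pm L^{O(1)}/\sqrt n\big)\qquad(|t|\le2R).\tag{3}$$

Apply concentration to $\#\{d:Y_{cd}>t\}$ at each multiple $t$ of $\delta$ in this range, and use $\sqrt{\mu L}\le L^{-7}\mu+L^8$. Moving $t$ by $3\delta$ changes $H(t)$ by a factor $1+O(L^{-8})$, so monotonicity gives the claim. ∎

Let $\varphi$ be continuous, nondecreasing, and zero on $(-\infty,0]$, and write $\langle\varphi\rangle=\int_0^RH\,d\varphi$. Every regular vector satisfies

$$\sum_d\varphi(y_d)=(1\pm L^{-6})\langle\varphi\rangle\pm L^{10}\varphi(R).\tag{4}$$

If $1\le H(y)\le m^{0.7}$, the usual normal tail estimates give $H(y+\sigma t)=H(y)e^{-\Theta(t)}$ for $-10\le t\le R/\sigma$. Consequently

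$$\langle(\cdot-y)_+\rangle\asymp\sigma H(y),\quad\langle(\cdot-y)_+^2\rangle\asymp\sigma^2H(y),\quad\Gamma(y):=\langle g(\cdot-y)\rangle\asymp\sigma\lambda^*H(y).\tag{5}$$

## 3 Counting swaps

For a *level* $y$, let $D_c(y)$ be the least cost of a set of lifts, at most one per ballot, that passes each rival $d$ at least $Y_{cd}-y$ times. Let $D'_c(y)$ be the same minimum when low voters may not be used. Both are nonincreasing in $y$, and $D_c\le D'_c$.

When few rivals have to be passed, they can be treated one at a time.

**Theorem 2.** *W.h.p., for every $c$ and every $y\ge\sigma$ with $H(y)\le n^{0.45}$,*

$$\sum_dg(Y_{cd}-y-\delta)\le D_c(y)\le D'_c(y)\le\sum_dg(Y_{cd}-y+\delta).$$

*Proof.* The demands $r_d=Y_{cd}-y$ are at most $R/2$. Suppose first that $h\ge R$, so that $g(r)=r_+$ for $r\le R$. Each swap passes one rival, which gives the lower bound. By concentration, each rival is directly above $c$ on $(1-o(1))h$ ballots that are not low, which gives the upper bound.

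Now let $h<R$. Then $n\le m^3$. Put $J=\lceil R/h\rceil\le2mR/n$, which bounds the slope of $g$ up to $R$.

Let $n_j$ count the ballots on which $d$ is at most $j$ places above $c$. The probability of being exactly $j$ places above is $(m-j)/(mM)$. So concentration gives $n_j=jh\pm n^{1/4}L^{O(1)}$ for $j\le J$, whether or not low voters are counted. Passing $d$ at least $r$ times costs exactly $\sum_{j\ge0}(\lceil r\rceil-n_j)_+$. For $r\le R/2$, this lies between $g(r-\delta/2)$ and $g(r+\delta/2)$. Choosing the cheapest lifts for each rival, and keeping the longest on each ballot, proves the upper bound.

For the lower bound, let $y'$ be the least level allowed in the theorem, and let $S=\{d:Y_{cd}>y'\}$. Let $S_i$ be the set obtained by omitting voter $i$'s term from $Y_{cd}$ and using the threshold $y'-1$. Then $S_i$ contains $S$ and is independent of ballot $i$. By regularity it has size $O(n^{0.45})$. So, by concentration, a lift of length $t$ passes $O(tn^{0.45}/m+L)$ members of $S$.

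Call a lift *long* if $t\ge L^2J$, and *short* otherwise. A long lift passes at most $t/J$ members of $S$. Thus, if $\ell_d$ long lifts pass $d$, the long lifts cost at least $J\sum_{d\in S}\ell_d$.

Any two rivals are both within $L^2J$ places above $c$ on $O(n(L^2J/m)^2+L)=L^{O(1)}$ ballots. Since $|S|L^{O(1)}\le\delta/2$, at least $r_d-\ell_d-\delta/2$ short lifts pass $d$ and no other member of $S$. These lifts cost at least

$$g(r_d-\ell_d-\delta)\ge g(r_d-\delta)-J\ell_d.$$

Sum over $d\in S$ and add the cost of the long lifts. ∎

With more rivals, one lift can serve many of them. Suppose that $n^{0.4}<H(y)\le m^{0.6}$. Let $u>y$ be the solution of

$$\langle(\cdot-u)_+^2\rangle=2n(u-y),$$

and put

$$T=u-y,\qquad Q=\langle(\cdot-u)_+\rangle,\qquad\eta=\frac n{n+Q},\qquad\Pi=\frac{MQ}{n+Q}.$$

**Theorem 3.** *Fix $\varepsilon>0$, and prescribe $O(L)$ levels $y$ with $n^{0.4}<H(y)\le m^{0.6}$. W.h.p., for each of them and every $c$,*

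$$D'_c(y+\varepsilon\sigma)\le MT+o(\sigma\Pi),\qquad D_c(y-\varepsilon\sigma)\ge MT+(\varepsilon-o(1))\sigma\Pi.$$

*Proof.* The idea is to offer a reward for passing each rival and let every voter choose its most profitable lift. A voter's profit is then the maximum of a random walk. Bounding the profits gives the lower bound, and lifts chosen in this way give the upper bound.

*Sizes of the parameters.* The hypothesis implies $n<m^{3/2}$. At $u=sa$ the left side of the defining equation is $O(\sigma^2)$ and the right side is at least $n\sigma$, so the solution has $u<sa$. Then (5) gives $Q\asymp\sigma H(u)$ and $nT\asymp\sigma Q$.

If $T\le\sigma$ then $H(u)\asymp H(y)$, and otherwise $H(u)=\Omega(n/\sigma)$. In both cases $H(u)=\Omega(n^{0.4})$. Since $T\le sa=O(L\sigma)$, we also have $Q=O(nL)$. It follows that

$$\eta=\Omega(1/L),\quad MT\eta=O(\sigma\Pi),\quad MT=O(L\sigma\Pi),\quad Q=o(\sigma\Pi),\quad M\le\sigma\Pi.\tag{6}$$

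*Blocks.* The rewards depend on the ballots, so we first restore independence. Split the voters into $\lceil L^{20}\rceil$ nearly equal blocks. For a block $I$, let $Y^I_{cd}$ omit the terms of $Y_{cd}$ with $i\in I$. By concentration, $|Y^I_{cd}-Y_{cd}|\le\delta$. Put $e_d=(Y^I_{cd}+\delta-u)_+$, so that $e_d\ge(Y_{cd}-u)_+$. Proposition 1 and (4) give

$$e_d\le R,\qquad\sum e_d=(1+O(L^{-6}))Q,\qquad\sum e_d^2=(1+O(L^{-6}))2nT.\tag{7}$$

These statements involve only voters outside $I$. When analyzing $I$ we condition on those voters and assume (7). The ballots in $I$ remain independent and uniform.

*The lower bound.* Set the reward for passing $d$ to $p_d=M(Y_{cd}-u)_+/(n+Q)$. Let $\pi_i\ge0$ be the greatest value of total reward minus length over all lifts on ballot $i$. Every lift on that ballot costs at least its reward minus $\pi_i$, so

$$D_c(y-\varepsilon\sigma)\ge\sum_dp_d(Y_{cd}-y+\varepsilon\sigma)-\sum_i\pi_i.$$

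By (4) and (6), the first sum is

$$(1+O(L^{-6}))\frac{M(2nT+TQ+\varepsilon\sigma Q)}{n+Q}=MT+MT\eta+(\varepsilon+o(1))\sigma\Pi.$$

It therefore suffices to show that $\sum_i\pi_i\le MT\eta+o(\sigma\Pi)$.

For $i\in I$, raise the rewards to $p'_d=Me_d/(n+Q)$. List the rivals upward from $c$, continuing from the bottom of the ballot when the top is reached. This order is uniformly random. So $\pi_i\le\pi'_i$, where $\pi'_i$ is the largest partial sum of the numbers $p'_d-1$ in random order.

By (6) and (7), these numbers have mean $-(1+o(1))\eta$ and variance at most $(2+o(1))MT\eta^2/n$. Kac's identity and Hoeffding's comparison let us pass to independent steps. Kingman's bound then gives

$$\mathbb E\pi'_i\le(1+o(1))MT\eta/n.$$

With $\theta=n/(2MR)$ we have $\theta p'_d\le\eta/2$. Using $e^x\le1+x+x^2$ on $[0,1]$, the average of $e^{\theta(p'_d-1)}$ is at most $1$. Hence $\Pr(\pi'_i>x)\le Me^{-\theta x}$, and w.h.p. every $\pi'_i$ is at most $B=30L/\theta=ML^{O(1)}/\sqrt n$. Apply concentration to $\min(\pi'_i,B)$ in each block. The errors total $L^{O(1)}(\sqrt{\sigma\Pi B}+B)$, which is $o(\sigma\Pi)$ by (6). This proves the lower bound.

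*The upper bound.* Generate ballot $i\in I$ from $U_{ic}$ and independent unit-rate Poisson processes $N_d$, as follows. If $A_d$ is the first arrival of $N_d$, set

$$U_{id}=U_{ic}-(1-e^{-A_d})\pmod 1.$$

This gives the correct distribution. Put

$$w_d=\frac{e_d}{n+\sum e_{d'}},\qquad\eta'=1-\sum w_d,\qquad T'=\frac{\sum e_d^2}{2n}=(1+O(L^{-6}))T.$$

Let $t^*$ be the first maximizer of $Z(t)=\sum w_dN_d(t)-t$. The supremum in (2) is convex in $(w,\gamma)$, and at $\gamma=1$ it has the subgradient $((N_d(t^*))_d,-t^*)$. So differentiating (2) yields

$$\mathbb Et^*=T'/n,\qquad\mathbb EN_d(t^*)=(e_d+T')/n.\tag{8}$$

If $w_d=0$, the second formula follows from the first by independence.

Next take $\theta=n/(4R\eta')$. Then $\theta w_d\le1/4$ and $\theta\sum w_d^2\le\eta'/2$, so $\mathbb Ee^{\theta Z(t)}\le e^{-tn/8R}$. The maximal inequality for the supermartingale $e^{\theta Z}$ gives $\Pr(t^*>t)\le e^{-tn/8R}$. At $t=\tau$ this is $m^{-25}$.

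If $t^*\le\tau$ and $\tau\le U_{ic}\le1-\tau$, lift $c$ past the rivals with $A_d\le t^*$. They are the rivals immediately above $c$, and the voter is not low. Otherwise leave the ballot alone.

Repeated arrivals before time $\tau$ contribute at most $\tau^2$ to $\mathbb EN_d(t^*)$. The event $t^*>\tau$ contributes $O(m^{-12})$, by the tail bound and Cauchy–Schwarz. So $d$ is passed with probability at least

$$(1-2\tau)\big((e_d+T')/n-O(\tau^2)\big)=(e_d+T-o(\sigma))/n.$$

Now $e_d+T\ge Y_{cd}-y$, and the concentration errors over all blocks total $n^{1/4}L^{O(1)}=o(\sigma)$. So every $d$ is passed at least $Y_{cd}-y-\varepsilon\sigma$ times.

By (8), a lift has mean length at most $(\sum e_d+MT')/n$. W.h.p. every lift has length $O(M\tau)=ML^{O(1)}/\sqrt n$. Truncation and concentration, as in the lower bound, show that the total cost is at most $MT+o(\sigma\Pi)$. ∎

Together, the two theorems show that a small difference in level outweighs all other differences between candidates, provided many rivals remain.

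**Proposition 4.** *Fix $\varepsilon\in(0,1)$. W.h.p., for all candidates $c,c'$ and all multiples $y$ of $\varepsilon\sigma$ with $L^{20}\le H(y)\le m^{0.6}$,*

$$D'_c(y+\varepsilon\sigma)<D_{c'}(y-\varepsilon\sigma)\qquad\text{and}\qquad D'_c(y+\varepsilon\sigma)=O(\sigma\lambda^*H(y)).$$

*Proof.* If $H(y)>n^{0.4}$, apply Theorem 3 and note that $MT$ and $\sigma\Pi$ are both $O(M\sigma^2H(u)/n)$. Otherwise, Theorem 2, (4), and (5) give

$$D'_c(y+\varepsilon\sigma)\le\sum_dg(Y_{cd}-y)=(1+o(1))\Gamma(y).$$

Since $g$ is superadditive on $[0,\infty)$, they also give

$$D_{c'}(y-\varepsilon\sigma)\ge\sum_dg(Y_{c'd}-y)+\#\{d:Y_{c'd}>y\}\,g(\varepsilon\sigma/2)\ge(1+\Omega(1))\Gamma(y).\qquad∎$$

## 4 Counting deletions

Deleting a low voter helps against nearly every rival. In effect, deletions raise the level.

**Proposition 5.** *W.h.p., for every $c$ and every $\lambda$,*

$$\min_{j\ge0}\big[\lambda j+D_c(j/2-\beta_c)\big]\le\mathrm{score}_\lambda(c)\le\min_{0\le j\le10R}\big[\lambda j+D'_c(j/2-\beta_c-\delta)\big],$$

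*where $j$ ranges over integers. Moreover, the Young score of $c$ is $2\max_d(\Delta_{cd})_++O(\delta)$.*

*Proof.* A deletion lowers $\Delta_{cd}$ by at most $1/2$. So in a solution with $j$ deletions, $c$ overtakes $d$ on at least $\Delta_{cd}-j/2$ surviving ballots. Overtaking a rival that starts $t$ places above $c$ takes at least $t$ swaps, since each candidate between the two must be exchanged with one of them. Hence the swaps on each ballot can be replaced by a lift that costs no more and passes every overtaken rival. This proves the lower bounds.

By concentration, there are at least $10R$ low voters, and each rival is below $c$ on only $O(n\tau^2+L)=L^{O(1)}$ of their ballots. Deleting any $j$ low voters therefore lowers every $\Delta_{cd}$ by more than $j/2-\delta$. This proves the upper bounds. ∎

Unless deletions are very expensive, we can now write the score explicitly. For $\lambda<\infty$, let

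$$F_c=\min_y\Big[y+\frac1{2\lambda}\sum_dg(Y_{cd}-y)\Big],\qquad k=\Big\lceil\frac{2\lambda\sigma}{g(\sigma)}\Big\rceil\asymp1+\frac\lambda{\lambda^*}.$$

Let $Y_{c(k)}$ be the $k$th largest of the $Y_{cd}$. The slope of $g$ beyond $\sigma$ is at least $g(\sigma)/\sigma$, so the bracket is nonincreasing for $y\le Y_{c(k)}-\sigma$. Hence

$$F_c\text{, and some minimizing }y\text{, lie in }[\,Y_{c(k)}-\sigma,\ Y_{c(1)}\,].\tag{9}$$

**Proposition 6.** *If $\lambda\le L^{30}\lambda^*$, then w.h.p. $\mathrm{score}_\lambda(c)=2\lambda(\beta_c+F_c+O(\delta))$ for every $c$.*

*Proof.* Define $y^\circ\sim s\sqrt{2L}$ by $H(y^\circ)=L^{40}$. By regularity, $\Omega(L^{40})$ rivals have $Y_{cd}>y^\circ+2\sigma$. So the minimizer $y$ in (9) is at least $y^\circ$. By Bernstein's inequality, w.h.p. every $\beta_c\ge-1.1s\sqrt L$, and so $\beta_c+y>0$. Take $j=\lceil2(\beta_c+y+2\delta)\rceil$ in Proposition 5 and apply Theorem 2. This gives the upper bound.

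For the lower bound, take any $j$ and put $z=j/2-\beta_c$. If $z\ge y^\circ$, Theorem 2 gives $\lambda j+D_c(z)\ge2\lambda(\beta_c+F_c-\delta)$. If $z<y^\circ$, it gives $D_c(z)\ge D_c(y^\circ)=\Omega(L^{40}\sigma\lambda^*)$. This exceeds $2\lambda R$, which is at least $2\lambda(\beta_c+F_c)$. ∎

## 5 Comparing the winners

Rescale each candidate's mean position and its contests by

$$X_c=-a\big(\sqrt2\,\beta_c/s+a\big),\qquad\xi_{cd}=(Y_{cd}-sa)/\sigma.$$

Let $\Xi_c$ be the point process $\{\xi_{cd}\}_{d\ne c}$, and let $G_c$ be its largest point. Up to a constant common to all candidates, $\beta_c=-\sigma X_c/\sqrt2$. So a maximin winner maximizes $X_c-\sqrt2G_c$.

Let $\Xi$ be a Poisson process on $\mathbb R$ with intensity $e^{-\xi}d\xi$, and let $G$ be its largest point. Convergence of point processes will mean convergence in distribution on every half-line $(-A,\infty)$.

**Proposition 7.** *The points $X_c$, marked by the processes $\Xi_c$, converge to a Poisson process with intensity $e^{-x}dx$, marked by independent copies of $\Xi$.*

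*Proof.* Fix $q$ and $x_1,\dots,x_q$, and let $\mathcal E$ be the event that $X_c>x_c$ for $c=1,\dots,q$. The $X_c$ are independent, so Cramér's theorem gives $m^q\Pr(\mathcal E)\to\prod e^{-x_c}$. By the method of factorial moments, it suffices to show that, given $\mathcal E$, the processes $\Xi_1,\dots,\Xi_q$ converge to independent copies of $\Xi$.

We first discard the contests among these $q$ candidates. Direct calculation gives

$$\operatorname{Var}\beta_c=s^2/2,\quad\operatorname{Var}Y_{12}=s^2,\quad\operatorname{Cov}(Y_{12},\beta_1)=0,\quad\operatorname{Cov}(Y_{12},\beta_2)=-s^2/2.$$

So $-\beta_1-0.7\beta_2+0.3Y_{12}$ has variance $1.045s^2$. If $X_1>x_1$, $X_2>x_2$, and $Y_{12}>1.3s\sqrt L$, this variable is at least $(2.09-o(1))s\sqrt L$. By Bernstein's inequality that has probability at most $m^{-2.09+o(1)}=o(m^{-2})$. The other $X_c$ are independent of this event. Since $sa\sim\sqrt2\,s\sqrt L$, it follows that, given $\mathcal E$, each $\xi_{cc'}$ with $c,c'\le q$ tends to $-\infty$ in probability.

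Now condition on the positions of the $q$ candidates. The vectors $(Y_{1d},\dots,Y_{qd})$, $d>q$, are then i.i.d. Outside an event of probability $e^{-\Omega(L^2)}=o(m^{-q})$, their coordinates have variances $s^2+O(\sqrt nL)$ and covariances $s^2/2+O(\sqrt nL)$.

For fixed $t$, Cramér's theorem gives $\Pr(\xi_{cd}>t)\sim e^{-t}/m$. Applying Bernstein's inequality to $Y_{cd}+Y_{c'd}$, whose variance is $(3+o(1))s^2$, gives

$$\Pr(\xi_{cd}>t,\ \xi_{c'd}>t)\le m^{-4/3+o(1)}=o(1/m).$$

The Poisson limit for multinomial counts completes the proof. ∎

For jointly distributed random variables $V$ and $W$, define

$$\kappa(V,W)=\mathbb E\left[\frac1{\mathbb E'\max\big(e^{\sqrt2(V-V')},\,e^{\sqrt2(W-W')}\big)}\right],$$

where $\mathbb E'$ averages over an independent copy $(V',W')$. Put $\psi_m(r)=g(\sigma r)/(2\lambda\sigma)$. For a pointwise limit $\psi$ of these functions, put

$$W_\psi=\min_t\Big[t+\sum_{\xi\in\Xi}\psi(\xi-t)\Big].$$

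If $\lambda\asymp\lambda^*$, every subsequence has a further subsequence along which such a limit exists. In particular, suppose $\lambda/\lambda^*\to\rho\in(0,\infty)$. Then $\psi(r)=r_+^2/4\rho$ when $n\ln m=o(m^2)$, and $\psi(r)=r_+/2\rho$ when $m^2=o(n\ln m)$.

**Theorem 8.** *Consider uniformly random elections with $m\to\infty$ and $n\ge(\ln m)^K$, and let $\lambda=\lambda(m)\in(0,\infty]$.*

1. *If $\lambda/\lambda^*\to\infty$, then w.h.p. the mixed rule, Dodgson's rule, and the Borda count have the same unique winner.*
2. *If $\lambda/\lambda^*\to0$, then w.h.p. the mixed rule, Young's rule, and maximin have the same unique winner.*
3. *If $\lambda\asymp\lambda^*$ and $\psi_m\to\psi$ pointwise, then w.h.p. the mixed rule has a unique winner. It is the Dodgson winner with probability tending to $\kappa(W_\psi,0)\in(0,1)$, and the Young winner with probability tending to $\kappa(W_\psi,G)$.*
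4. *The probability that the Dodgson and Young winners coincide tends to $\kappa(G,0)$, which is the integral (1).*

*Proof.* We may pass to subsequences throughout. Let $c^*$ minimize $\beta_c$. By Proposition 7, the event

$$\beta_c\ge\beta_{c^*}+5\varepsilon\sigma\quad\text{for all }c\ne c^*\tag{10}$$

has a limiting probability, which tends to one as $\varepsilon\to0$. Also $H(-\beta_{c^*})=m^{1/2+o(1)}$ w.h.p. Concentration gives $M^{-1}\sum_d\Delta_{cd}=\beta_c+O(\sqrt{nL/m})=\beta_c+o(\sigma)$ for all $c$. So $c^*$ is w.h.p. the unique Borda winner.

*Expensive deletions.* Suppose that $\lambda>L^{30}\lambda^*$, which includes Dodgson's rule, and assume (10). Let $y_1$ be the largest level covered by Proposition 4, so that $H(y_1)=O(L^{20})$. Take $c\ne c^*$, let $j$ attain the lower bound of Proposition 5 for $c$, and put $z=j/2-\beta_{c^*}$. Then

$$\mathrm{score}_\lambda(c)\ge\lambda j+D_c(z-5\varepsilon\sigma).$$

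If $z\le y_1+3\varepsilon\sigma$, choose a multiple $y$ of $\varepsilon\sigma$ in $(z-4\varepsilon\sigma,\,z-3\varepsilon\sigma]$. Propositions 4 and 5 give

$$\mathrm{score}_\lambda(c^*)\le\lambda j+D'_{c^*}(y+\varepsilon\sigma)<\lambda j+D_c(y-\varepsilon\sigma)\le\mathrm{score}_\lambda(c).$$

Otherwise, let $j'$ be the least integer with $j'/2-\beta_{c^*}\ge y_1+2\varepsilon\sigma$. Then $0\le j'\le j-\varepsilon\sigma$, and the same propositions give

$$\mathrm{score}_\lambda(c^*)\le\lambda j'+O(L^{20}\sigma\lambda^*)<\lambda j\le\mathrm{score}_\lambda(c).$$

Letting $\varepsilon\to0$ proves part 1 in this range.

*Only leading candidates can win.* From now on $\lambda\le L^{30}\lambda^*$. Define $y_0$ by $H(y_0)=k$, and let $W_c=(F_c-y_0)/\sigma$. By Proposition 6, the mixed rule maximizes $X_c-\sqrt2W_c$ up to a uniform error $o(1)$. W.h.p. every candidate has a positive deficit, as seen in the proof of that proposition. So, by Proposition 5, Young's rule maximizes $X_c-\sqrt2G_c$ up to such an error.

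Fix $B$. We claim that, as $A\to\infty$, the limiting upper probability that some candidate has both $X_c\le-A$ and $X_c-\sqrt2W_c>-B$ tends to zero.

Let $A\le t\le\sqrt L$, with $A$ large. If such a candidate has $X_c\le-t$, then by (9) fewer than $k$ rivals have $Y_{cd}>y_0-\sigma t/2$. Given the positions of $c$, this count is binomial, and by (3) its mean is at least $ke^{t/3}$. So the conditional probability is at most $\exp(-\Omega(e^{t/3}))$.

The expected number of candidates with $-t-1<X_c\le-t$ is $O(e^t)$. The candidates with $X_c\le-\sqrt L$ contribute at most $m\exp(-\Omega(e^{\sqrt L/3}))=o(1)$. Summing over integers $t$ proves the claim. The same argument with $k=1$ applies to $G_c$. We may therefore read off the winners from the limit in Proposition 7.

*The rest of part 1.* Here $k\to\infty$, and

$$W_c=\min_t\Big[t+\sum_d\frac{g(Y_{cd}-y_0-\sigma t)}{2\lambda\sigma}\Big].$$

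Condition on positions of $c$ satisfying (3), and truncate the $Y_{cd}$ at $R$. Because $\ln k=o(L)$, we have $H(y_0+\sigma t)\sim ke^{-t}$ for fixed $t$. So the sum has mean $(1+o(1))e^{-t}\Gamma(y_0)/(2\lambda\sigma)$ and variance $O(1/k)$.

By (5), $\Gamma(y_0)/(2\lambda\sigma)\asymp1$, so we may assume that it tends to some $C>0$. The bracket is convex in $t$ and converges in probability at each $t$ to $t+Ce^{-t}$. Hence its minimum converges in probability to $1+\ln C$. The expected number of candidates with $X_c>-A$ is bounded, so w.h.p. all of them have $W_c=1+\ln C+o(1)$. The winner is therefore $c^*$.

*Part 2.* Keeping only the largest term in the definition of $F_c$ gives

$$0\le Y_{c(1)}-F_c\le\sup_{r\ge0}\big(r-g(r)/2\lambda\big).$$

The right side is zero if $\lambda\le1/2$. If $\lambda>1/2$, it is at most $\lambda h$, which is $o(\sigma)$ because $\lambda=o(\lambda^*)$. So all three rules maximize $X_c-\sqrt2G_c$ up to $o(1)$. In the limit this quantity has a unique maximum, separated from its other values.

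*Parts 3 and 4.* In part 3, $k$ is bounded and the convex functions $\psi_m$ converge locally uniformly. We have

$$(F_c-sa)/\sigma=\min_t\Big[t+\sum_d\psi_m(\xi_{cd}-t)\Big].$$

By (9) and Proposition 7, this mark converges, jointly with $G_c$, to $(W_\psi,G)$. So in the limit each of our rules selects the point that maximizes $x-\sqrt2V$. The mark $V$ is $0$ for Dodgson's rule, $G$ for Young's rule, and $W_\psi$ for the mixed rule. In each case $\mathbb Ee^{-\sqrt2V}<\infty$ by the tail bound above, and the maximizer is almost surely unique.

Consider two such rules, with marks $V$ and $W$. Given a point at $x$ and its marks, the number of points that beat it under at least one of the rules is Poisson with mean $e^{-x}\Lambda$, where

$$\Lambda=\mathbb E'\max\big(e^{\sqrt2(V-V')},e^{\sqrt2(W-W')}\big).$$

By Mecke's formula [LP17], the probability that one point wins under both rules is

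$$\mathbb E\int_{\mathbb R}e^{-x}\exp(-e^{-x}\Lambda)\,dx=\mathbb E[1/\Lambda]=\kappa(V,W).$$

The variable $W_\psi$ is finite and at most $G$, which is unbounded below. So $W_\psi$ is not constant, and $0<\kappa(W_\psi,0)<1$. Finally, $e^{-G}$ is a standard exponential variable, and substituting it into $\kappa(G,0)$ gives (1). ∎

Theorem 3 also determines the winning Dodgson score when voters are scarce. Suppose, in addition to $n\ge L^K$, that $n=m^{\alpha+o(1)}$ with $0\le\alpha<1$. At levels $y$ within $O(\sigma)$ of $-\beta_{c^*}\sim s\sqrt L$, the count $H(y)$ is much larger than $n/\sigma$. This forces $T>\sigma$, so $H(u)=m^{\alpha/2+o(1)}$ and $u\sim s\sqrt{(2-\alpha)L}$. Since $\sigma\Pi\le\sigma M=o(MT)$, the winning score is w.h.p.

$$\big(\sqrt{2-\alpha}-1+o(1)\big)\,m\sqrt{(n\ln m)/6}.$$

## 6 Running the greedy rules

Call a rival *live* while $c$ has a positive deficit against it. Covey and Homan's Marginal-Cost-Greedy-Dodgson repeatedly makes a lift with the fewest swaps per live rival passed. Their Marginal-Cost-Greedy-Young repeatedly deletes a voter who ranks the most live rivals above $c$. Each stops when no rival is live, and scores $c$ by the number of edits made.

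**Theorem 9.** *In the setting of Theorem 8, the following hold w.h.p.*

1. *If $n\ge m^{4/3}$, then Marginal-Cost-Greedy-Dodgson, with any tie-breaking, elects the Dodgson winner.*
2. *Marginal-Cost-Greedy-Young, with ties broken toward a voter who ranks $c$ lowest, elects the Young winner.*

*Proof.* A greedy score is never below the corresponding exact score, so only upper bounds are needed.

For part 1, share the cost of each lift equally among the live rivals it passes. Just before $d$ is passed for the $j$th time, it is still above $c$ on one of the $j$ ballots where it started closest above $c$. So its $j$th share is at most the $j$th smallest of its initial distances above $c$.

The greedy score of $c^*$ is thus at most the cost of treating the rivals separately. By the proof of Theorem 2, that is at most $\sum_dg(\Delta_{c^*d}+\delta)$. Take $y$ as in the proof of Theorem 8 with $j=0$. Then the last sum is at most $\sum_dg(Y_{c^*d}-y)$, and $H(y)=m^{1/2+o(1)}\le n^{0.4}$. On the event (10), the proof of Proposition 4 shows that this is less than every other candidate's Dodgson score. Let $\varepsilon\to0$.

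For part 2, it suffices to show that every greedy score is $2\max_d\Delta_{cd}+o(\sigma)$. If $n>m^3$, then more than $10R$ voters rank $c$ last. The rule deletes only such voters, and the claim follows.

So let $n\le m^3$, and call voter $i$ *fairly low* if $U_{ic}>1-n^{-0.3}$. By concentration, each rival is below $c$ on at most $b=O(n^{0.4})$ fairly low ballots. It is therefore enough to prove that the first $5R$ deletions, or all of them if there are fewer, remove fairly low voters.

Suppose this holds for the first $j<5R$ deletions, and put $z=j/2-\beta_c$. At least $5R$ low voters remain. With $S(t)=\{d:Y_{cd}>t\}$, the live set lies between $S(z)$ and $S(z-b)$. Let $\ell=|S(z-b-3)|$.

If $\ell\ge n^{0.4}$, regularity gives $|S(z+3)|=\Omega(\ell)$. Omitting one voter changes each $Y_{cd}$ by at most one. So we may apply concentration to that voter's ballot at all integer thresholds, as in Theorem 2. A low voter then ranks $O(\tau\ell+L)$ live rivals below $c$, while a voter who is not fairly low ranks $\Omega(n^{-0.3}\ell)$ of them below $c$. The next voter deleted is therefore fairly low.

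If $\ell<n^{0.4}$, at most $\ell L^{O(1)}<R$ low voters rank any live rival below $c$. So some remaining low voter ranks every live rival above $c$. By the tie-breaking convention, the voter deleted ranks $c$ at least as low as that voter does, and so has $O(\tau m+L)$ rivals below $c$. A voter who is not fairly low has $\Omega(n^{-0.3}m)$ rivals below $c$, which is more. This completes the induction. ∎

## 7 Conclusion

In uniformly random elections with many candidates and at least $(\ln m)^K$ voters, the price of a deletion moves the mixed rule from maximin to Borda. The change takes place at $\lambda\asymp1+m/\sqrt{n\ln m}$. In the limit, Dodgson's and Young's rules disagree more often than they agree.

Several questions remain. We have not tried to optimize $K$. How few voters suffice, and what happens with fewer? Does Marginal-Cost-Greedy-Dodgson still elect the Dodgson winner when $n$ is much smaller than $m$? Our argument does not reach that range, since it ignores the savings from passing several live rivals in one lift. Finally, Covey and Homan suggest charging more for swaps near the top of a ballot. How does such a schedule move the critical price, and can it produce a limiting rule other than those found here?

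## References

[Asm03] S. Asmussen. *Applied Probability and Queues*, 2nd ed. Springer, 2003.

[C+12] I. Caragiannis, J. Covey, M. Feldman, C. Homan, C. Kaklamanis, N. Karanikolas, A. Procaccia, and J. Rosenschein. On the approximability of Dodgson and Young elections. *Artificial Intelligence* 187–188, 2012.

[CH08] J. Covey and C. Homan. Efficient, deterministic voting rules that approximate Dodgson and Young scores. arXiv:0804.1421, 2008.

[HH09] C. Homan and L. Hemaspaandra. Guarantees for the success frequency of an algorithm for finding Dodgson-election winners. *Journal of Heuristics* 15, 2009.

[HHR97] E. Hemaspaandra, L. Hemaspaandra, and J. Rothe. Exact analysis of Dodgson elections. *Journal of the ACM* 44, 1997.

[Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 1963.

[LP17] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

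[MPS08] J. McCabe-Dansted, G. Pritchard, and A. Slinko. Approximability of Dodgson's rule. *Social Choice and Welfare* 31, 2008.

[Pet75] V. Petrov. *Sums of Independent Random Variables*. Springer, 1975.

[Pit25] B. Pittel. On likelihood of a Condorcet winner for uniformly random and independent voter preferences. arXiv:2506.20613, 2025.

[RSV03] J. Rothe, H. Spakowski, and J. Vogel. Exact complexity of the winner problem for Young elections. *Theory of Computing Systems* 36, 2003.

[Spi56] F. Spitzer. A combinatorial lemma and its application to probability theory. *Transactions of the American Mathematical Society* 82, 1956.

[XZ22] L. Xia and W. Zheng. Beyond the worst case: Semi-random complexity analysis of winner determination. arXiv:2210.08173, 2022.
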